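# JacNest: Quantization-Aware Training at the Shannon Limit via Exact Jacobians and Nested Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) runs a hard quantizer in the forward pass and must supply its missing derivative. JacQuant learns this derivative with one gain per group, and analyzes training on windows in which the codes stay fixed. We show that these ingredients can be arranged to reach the information-theoretic limit.

First, every scale-equivariant group quantizer, dithered by a random rotation, has a closed-form Jacobian that makes backpropagation exactly unbiased. Second, we hold codes fixed on nested windows and set each gain to the reciprocal of the window length. For every convex Lipschitz loss in random orientation and every rate $R$, the resulting mixed-precision method uses $R+O(\varepsilon)$ bits per weight and comes within $O(\varepsilon)$ of **exhaustive search over the best $R$-bit codebook for the whole model**. Every forward pass is hard-quantized. The group size and the number of steps depend only on $\varepsilon$, although the number of steps is exponential in a power of $1/\varepsilon$.

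The underlying coding theorem needs no convexity. For every Lipschitz loss, one sequential pass through short Euclidean quantizers is as good as the best codebook in full dimension.

## 1 Introduction

At one or two bits per weight, models are usually trained through their quantizer, most often with the straight-through estimator (STE) [2]. Yi et al. [1] treat this as a missing-Jacobian problem. Their method, JacQuant, multiplies the gradient of each group by a learned scalar. Their analysis concerns a surrogate objective on *code-preserving windows*. They leave open vector and trellis quantizers, mixed precision, and a theory that allows frequent code changes.

A more basic question lies behind these. *If every forward pass must use a hard-quantized model, how good a model can the best backward rule find?* Stationarity of a surrogate does not say whether the same bits could have bought a much better model. We therefore compare QAT with Shannon's benchmark: the best codebook of the given rate, searched exhaustively.

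**Key idea:** *make the windows part of the algorithm.* While one group holds its code, the other groups can learn to compensate for its quantization error. If the windows are nested, gradient descent with the exact Jacobian implements the best sequential compensation scheme without storing it. We then prove that sequential compensation loses nothing against exhaustive search.

The **contributions** are:

- *The missing Jacobian in closed form* (Theorem 1). Under rotation dithering, it is exact for weights and activations, at any depth and bit-width.
- *A global guarantee for the deployed model* (Theorem 2). For convex losses and arbitrary shape–gain quantizers, nested windows match the best sequential scheme.
- *A coding theorem for arbitrary Lipschitz losses* (Theorem 3). The best sequential scheme attains the Shannon limit.
- *Optimal QAT* (Theorem 4, the main result). Up to $O(\varepsilon)$, the only bits wasted are those the group quantizers already waste on a uniformly random input.

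## 2 Related Work

**Quantization-aware training.** Convex guarantees for STE bound the gap to real-valued weights in terms of the grid spacing. The dependence is linear for averaged latent weights [3] and quadratic for deployed weights [4]. These bounds do not compare with the best model of the same rate. For scalar quantizers and small steps, a large class of surrogate derivatives is equivalent to STE [5].

**Beyond the straight-through estimator.** The Rotation Trick [6] and SQuAT [7] propose geometric surrogates for vector quantizers, and NSVQ [8] substitutes isotropic noise for the quantization error. Subtractive dithering makes the identity Jacobian exact for an unclipped uniform quantizer [9]. Theorem 1 is a counterpart for finite codebooks with a data-dependent scale. Random rotation as a form of dither is well known [10, 11].

**Post-training quantization and its limits.** GPTQ [12] and QuIP [13] compensate errors sequentially for a known quadratic loss, and QuIP first applies a random rotation. At high rate, a refinement of GPTQ comes within $0.255$ bit of the waterfilling bound [14].

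The closest result to Theorem 3 is due to Harbuzova, Ordentlich and Polyanskiy [15]. For quadratic losses and Gaussian weights, they show that one codebook is within $0.11$ bit of waterfilling for every Hessian. Their encoder searches an exponentially large codebook, as does random coding for general distortions [16]. They pose efficient encoding as an open problem.

**Tools.** Freezing some weights while training the others goes back at least to [17]. Nested stochastic approximation for multistage problems appears in [18], and we use the regret bound for online gradient descent [19]. Lemma 2 follows the second-moment and transport approach of Reeves [20]. Passing to a densest cap is a geometric version of the standard reduction to a spread family; see, for example, [21].

## 3 Method

### 3.1 Preliminaries: Grouped Quantization and the Shannon Limit

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The letter $C$ denotes universal constants. We normalize so that models lie in $\mathbb B$ and the loss $L$ is $1$-Lipschitz there.

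As in incoherence processing, the deployed model is $Uq$, where $q$ is quantized and $U$ is a Haar-random orthogonal matrix, drawn once. Put $L_U(q)=L(Uq)$. The **Shannon limit** at rate $R$ is

$$
D_L(R)=\inf_{\mathcal C\subset\mathbb B,\ |\mathcal C|\le 2^{Rd}}\ \mathbb E_U\min_{c\in\mathcal C}L(Uc).
$$

The codebook may depend on $L$ in any way, but not on the orientation $U$. Without such a restriction, one codeword would suffice.

The coordinates are split into groups of even size $k$. A *shape–gain quantizer* on $\mathbb R^k$ has the form $Q(w)=|w|\,c(w/|w|)$, with $Q(0)=0$. Here $c$ maps the unit sphere measurably to a finite set of unit vectors, called shapes. The shapes may come from a scalar, lattice, trellis or unstructured code. We dither by an independent Haar matrix $O\in O(k)$:

$$
Q^O(w)=O^\top Q(Ow).
$$

All rotations are public randomness. Group norms are kept real during training, then rounded and counted at export.

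### 3.2 The Core Idea: An Exact Quantization Jacobian

For an input $w\ne0$ with output $q$, we use

$$
\boxed{\,J(w,q)=\frac{\langle w,q\rangle I+qw^\top-wq^\top}{|w|^2}\,}\tag{1}
$$

Let $\bar a=\mathbb E\langle Q(x),x\rangle$ for a uniform unit vector $x$, and set $J(0,0)=\bar aI$. Applying $J^\top$ takes $O(k)$ operations.

In the plane of $w$ and $q$, this matrix is the scaled rotation of the Rotation Trick. On the orthogonal complement it is the regression gain $\langle w,q\rangle/|w|^2$, whereas the Rotation Trick uses $|q|/|w|$.

### 3.3 Group Gains and Nested Windows

Divide the coordinates into $S$ consecutive *stages* of size $m=d/S$, where $k$ divides $m$. Stage $s$ uses a shape–gain quantizer $Q_s$ and holds its codes for $T_s=N^{S-s}$ steps.

> **Algorithm 1: JacNest.** Input: a loss $f$, quantizers $Q_1,\dots,Q_S$, an integer $N$, and any initial $w$.
>
> For $t=0,\dots,N^S-1$:
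>
> 1. For each stage $s$ such that $T_s$ divides $t$, and each group $g$ in that stage:
>    - project $w_g$ onto the ball of radius $\sqrt{k/d}$;
>    - draw a fresh rotation $O$ and set $q_g=Q_s^O(w_g)$;
>    - set $B_g=T_s^{-1}J(w_g,q_g)^\top$.
> 2. Obtain a stochastic subgradient $v$ of $f$ at $q$.
> 3. Set $w_g\leftarrow w_g-\eta B_gv_g$ for all groups, with $\eta=2/\sqrt N$.
>
> Return $q$ from a uniformly random step.

## 4 Convergence Analysis of JacNest

**Analytical storyline.** We first represent a dithered quantizer as a random linear map. This lets us compare training with any sequential scheme run on the same randomness. We then construct a scheme that steers the quantized model close to any set of sufficiently large measure. A good codebook forces a sublevel set of the loss to be such a set. All proofs are in Appendix B.

### 4.1 The Target Gradient Is Computed Exactly

**Theorem 1 (Exact Jacobian).** *Let $k$ be even. Let $Q:\mathbb R^k\to\mathbb R^k$ be measurable, bounded on the unit sphere, and such that $Q(\lambda w)=\lambda Q(w)$ for $\lambda\ge0$. There is a bounded random matrix $M$, whose law depends only on $Q$, such that for every $w$,*

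$$
Q^O(w)\overset{d}{=}Mw,\qquad \mathbb E[M\mid Mw]=J(w,Mw).
$$

*For a shape–gain quantizer, $M$ is orthogonal and $\|J\|\le1$.*

**Corollary 1 (Unbiased backpropagation).** *Let a loss be a finite composition of $C^1$ maps and such quantizers, with an independent rotation for each call. Then the expected loss is $C^1$ in the parameters, and backpropagation with (1) is an unbiased estimate of its gradient.*

*Why a learned function of $w$ is not enough.* Consider a shape–gain quantizer with $\bar a^2<1$ and a backward matrix $B(w)$. Unbiasedness for linear losses forces $B(w)=\bar aI$, the mean sensitivity of the quantizer. For the loss $|q|^2/2$, this rule has mean $\bar a^2w$, while the true gradient is $w$. An exact rule must therefore use the realized quantization.

### 4.2 What Nested Windows Compute

A *sequential scheme* visits the stages once, in order. It chooses the latent vector of stage $s$ as a measurable function of the earlier outputs and an independent seed, with group norms at most $\sqrt{k/d}$. It then quantizes these groups by $Q_s$ with fresh rotations.

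Let $V(f;Q_1,\dots,Q_S)$ be the infimum of $\mathbb Ef(q)$ over sequential schemes. A scheme may know $f$ completely and use unlimited computation.

**Assumption 1 (Stochastic subgradients).** At step $t$ the algorithm receives $v(q,\xi_t)$, where the $\xi_t$ are fresh i.i.d. samples. For every $q\in\mathbb B$, we have $\mathbb Ev(q,\xi_t)\in\partial f(q)$ and $\mathbb E|v(q,\xi_t)|^2\le1$.

**Theorem 2 (Nested windows).** *If $f$ is convex and Assumption 1 holds, the output of Algorithm 1 satisfies*

$$
\mathbb Ef(q)\le V(f;Q_1,\dots,Q_S)+\frac2{\sqrt N}.
$$

*Interpretation.* This bounds the deployed loss over the entire run, although the last stage is requantized at every step. It needs no global rotation, large groups or mixed precision.

### 4.3 Sequential Quantization Loses Nothing

From now on, $\varepsilon$ is below a universal constant, $1/\varepsilon$ is an integer, and

$$
S=\varepsilon^{-4},\qquad k\ge\varepsilon^{-3},\qquad d\ge\varepsilon^{-22},\qquad Sk\mid d. \tag{2}
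$$

For $1\le j\le1/\varepsilon$, put $\theta_j=j\varepsilon\pi/2$ and $r_j=\log_2(1/\sin\theta_j)$. Thus $r_j$ is the ideal rate for quantizing a random direction to within angle $\theta_j$.

**Assumption 2 (Quantizers of redundancy $\Gamma$).** For each $j$, we have a shape–gain quantizer $Q^{(j)}$ with at most $2^{k(r_j+\Gamma)}$ shapes. The angle $\Theta$ between a uniform unit vector and its shape satisfies $\mathbb E(\Theta-\theta_j)^2\le\varepsilon^2$.

**Lemma 1 (Good group quantizers exist).** *Assumption 2 can be met by Euclidean nearest-neighbor quantizers with $\Gamma=1/k$.*

An allocation $\mathbf j=(j_1,\dots,j_S)$ assigns $Q^{(j_s)}$ to stage $s$. Call it *admissible* if $S^{-1}\sum_sr_{j_s}\le R+\varepsilon$.

**Theorem 3 (Coding theorem).** *Under (2) and Assumption 2, for every $R\ge0$ and every $1$-Lipschitz loss $L$, convex or not,*

$$
\mathbb E_U\min_{\mathbf j\text{ admissible}}V(L_U;\mathbf j)\le D_L(R)+C\varepsilon .
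$$

The main probabilistic tool is the following lemma. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 2 (Projections of spread measures).** *Let $4(m+1)\le p\le n$. Let $\xi$ be a random point of the unit ball of $\mathbb R^n$ that lies in any given ball of radius $\lambda<1$ with probability at most $\lambda^p$. Let $P$ consist of $m$ rows of an independent Haar matrix. Then*

$$
\mathbb E_P\,W_2^2\big(\mathrm{Law}(\sqrt nP\xi\mid P),\,N(0,I_m)\big)\le C\big(m^2/p+\ln(m+1)\big).
$$

*How this gives the coding theorem.* Restrict a sublevel set to the cap in which it is densest. It is then spread, so its projection onto the next stage resembles a point plus white noise. A dithered quantizer produces nearly the same distribution. The remaining section of the set is denser by a factor that pays for the bits just spent, and the argument repeats.

### 4.4 End-to-End Guarantee

**Theorem 4 (QAT attains the Shannon limit).** *Let $L$ be convex and $1$-Lipschitz, and let $R\ge0$. Assume (2), Assumption 1 for $L_U$, and Assumption 2. Run Algorithm 1 on $L_U$ with $N=\varepsilon^{-2}$, once for each admissible allocation. Keep the output of least loss, and round its group norms down to multiples of $\varepsilon\sqrt{k/d}$.*

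*The result $\hat q$ takes at most $R+\Gamma+2\varepsilon$ bits per weight, including scales and side information, and*

$$
D_L(R+\Gamma+2\varepsilon)\ \le\ \mathbb E\,L(U\hat q)\ \le\ D_L(R)+C\varepsilon .
$$

*The procedure uses at most $\varepsilon^{-3S}$ subgradients in total and one loss evaluation per run, all at hard-quantized models.*

*Interpretation.* With the quantizers of Lemma 1, both the rate gap and the loss gap vanish with $\varepsilon$. The bound on the number of steps does not depend on $d$, $R$ or $L$. In this limit, nothing is lost by using a hard forward pass, short groups, Euclidean rounding and only first-order information.

## 5 A Worked Example

The following example shows the size of the gain at low rates. Fix $\alpha\in(0,1]$ and $R>0$. Let $\Pi$ be an orthogonal projection of rank $\alpha d$, and let $x_0$ lie in its range with $|x_0|^2=\alpha$. Take $L(x)=|\Pi(x-x_0)|^2/4$.

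**Proposition 1.** *Fix a shape–gain quantizer with $\bar a^2<1$, put $\mathrm{snr}=\bar a^2/(1-\bar a^2)$, and let $d\to\infty$. Choose any latent vector, possibly depending on $U$, and quantize all its groups at once with fresh rotations. Then*

$$
\frac{\mathbb EL(Uq)}{L(0)}\ge\frac{\alpha}{\alpha+\mathrm{snr}}-o(1),
\qquad\text{whereas}\qquad
\frac{D_L(R)}{L(0)}\le4^{-R/\alpha}+o(1).
$$

The first bound applies to every uniform-precision method that re-dithers all groups at each step, whatever its backward rule. An ideal quantizer of rate $R$ has $\mathrm{snr}=4^R-1$. At one bit per weight and $\alpha=1/4$, such methods cannot get below relative loss $1/13$, while JacNest approaches $1/256$ or better.

## 6 Discussion and Future Work

The three ingredients of JacQuant each have a precise role here. The Jacobian removes gradient bias, the windows allow errors to be compensated, and the group gains balance the resulting time scales.

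Two questions remain open. Can hard-forward training reach the limit in $\mathrm{poly}(1/\varepsilon)$ steps? And for which nonconvex losses can training find the scheme that Theorem 3 provides?

## Appendix A: Limitations

Theorem 4 is a limit theorem, and its parameters are far from practical. Its step count is $\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$, and it searches over precision allocations. The proofs use exact Haar rotations and do not cover fast transforms or dithers shared between groups. For nonconvex losses we prove unbiasedness and the coding theorem, but not global convergence of training. We report no experiments.

## Appendix B: Missing Proofs

### B.1 Proof of Theorem 1 and Corollary 1

The case $w=0$ will follow from $\mathbb EM=\bar aI$. Let $w\neq0$, $e=w/|w|$ and $x=Oe$. Put $a=\langle Q(x),x\rangle$ and $b=|Q(x)-ax|$. The law of $(a,b)$ does not depend on $w$, and

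$$
Q^O(w)=|w|(ae+bu) \tag{3}
$$

for a unit vector $u\perp e$. Replacing $O$ by $OO'$, where $O'e=e$, preserves $(a,b)$ and replaces $u$ by $O'^\top u$. Hence $u$ is uniform on the unit sphere of $e^\perp$ and independent of $(a,b)$. When $b=0$, we draw $u$ from this law.

Since $k$ is even, there is a skew-symmetric orthogonal matrix. Let $\Omega$ be a Haar-random conjugate of it, independent of $(a,b)$, and set $M=aI+b\Omega$. The vector $\Omega e$ is uniform on the unit sphere of $e^\perp$, so $Mw$ has the law (3).

Condition on $\Omega e=u$. Since $\Omega^2=-I$, we have $\Omega u=-e$. Thus $\Omega=ue^\top-eu^\top+\Omega'$, where $\Omega'$ acts on $\{e,u\}^\perp$. The conditional mean of $\Omega'$ commutes with every orthogonal map of that space, so it is scalar. It is also skew, so it is zero. Therefore

$$
\mathbb E[M\mid a,b,u]=aI+b(ue^\top-eu^\top)=J(w,Mw).
$$

The right side is a function of $Mw$, which proves the identity. Averaging gives $\mathbb EM=\bar aI$. Finally, $M^\top M=(a^2+b^2)I$, and $a^2+b^2=1$ for a shape–gain quantizer.

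For the corollary, replace the quantizer calls by independent matrices $M_i$. This preserves the joint law of the forward values. The gradient of the resulting loss is jointly continuous in the parameters and the bounded matrices, so we may differentiate under the expectation.

The chain rule expresses this gradient through the forward values and the $M_i$, affinely in each $M_i$. Condition on all other matrices and on the output of call $i$. This fixes every forward value, and the input of call $i$ does not depend on $M_i$. We may therefore replace $M_i$ by its matrix $J$ without changing the expectation. Do this for each $i$ in turn. ∎

### B.2 Proof of Theorem 2

**Step 1: Coupling.** Fix a sequential scheme with maps $\phi_s$ and an independent seed $\zeta$. The algorithm uses a rotation only through the quantizer's output. By Theorem 1, we may assume that each requantization draws an independent matrix $M$ and sets $q_g=Mw_g$.

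For stage $s$ at step $t$, let $\tilde w_{s,t}$ be the projected latent vector at the start of the current window. Let $M_{s,t}$ and $J_{s,t}$ be the block-diagonal matrices of that window. Run the scheme on the same matrices:

$$
w^*_{s,t}=\phi_s(q^*_{1,t},\dots,q^*_{s-1,t},\zeta),\qquad q^*_{s,t}=M_{s,t}w^*_{s,t}.
$$

For each $t$, the vector $q_t^*$ has the law of the scheme's output. The sample $\xi_t$ is independent of $(q_t,q_t^*)$, so convexity gives

$$
\mathbb E[f(q_t)-f(q_t^*)]\le\sum_s\mathbb E\big\langle v_{s,t},\,M_{s,t}(\tilde w_{s,t}-w^*_{s,t})\big\rangle .
$$

**Step 2: Inserting the Jacobian.** In term $s$, condition on $q_{s,t}$, on $\zeta$, on all samples, and on all matrices except those forming $M_{s,t}$. This determines $v_t$, since the algorithm sees $M_{s,t}$ only through $q_{s,t}$. Neither $\tilde w_{s,t}$ nor $w^*_{s,t}$ depends on $M_{s,t}$. By Theorem 1,

$$
\mathbb E[f(q_t)-f(q_t^*)]\le\sum_s\mathbb E\big\langle J_{s,t}^\top v_{s,t},\,\tilde w_{s,t}-w^*_{s,t}\big\rangle . \tag{4}
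$$

**Step 3: Regret.** The comparator $w^*_{s,t}$ changes only at multiples of $NT_s$. Between two such times it equals a fixed $w^*$, and stage $s$ passes through $N$ windows.

Let $g_i$ be the average of $J_{s,t}^\top v_{s,t}$ over the $i$th of these windows. The next starting vector $\tilde w^{(i+1)}$ is the projection of $\tilde w^{(i)}-\eta g_i$ onto a product of balls. This product contains $w^*$ and has squared diameter $4/S$. Expanding $|\tilde w^{(i)}-\eta g_i-w^*|^2$ and telescoping gives

$$
\frac1N\sum_{i=1}^N\langle g_i,\tilde w^{(i)}-w^*\rangle\le\frac{2}{S\eta N}+\frac{\eta}{2N}\sum_{i=1}^N|g_i|^2 .
$$

Since $\|J\|\le1$, each $|g_i|^2$ is at most the window average of $|v_{s,t}|^2$. Average over time and sum over $s$. The time average of (4) is then at most $2/(\eta N)+\eta/2=2/\sqrt N$. Take the infimum over schemes. ∎

### B.3 Spherical Facts and Proof of Lemma 1

Let $\mathbb S_n$ be the sphere of radius $\sqrt n$ in $\mathbb R^n$, with uniform probability measure $\sigma_n$. Let $\mathrm{Cap}(e,\theta)$ be the set of its points within angle $\theta$ of $e\in\mathbb S_n$. We use three elementary facts.

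- **(F1)** For $\theta\le\pi/2$, we have $\sin^{n-1}\theta/(2n)\le\sigma_n(\mathrm{Cap}(e,\theta))\le\sin^{n-1}\theta$. To see this, compare the cap with its flat base and with the hemisphere on that base.
- **(F2)** A ball of radius $\rho\sqrt n$, with $\rho<1$, meets $\mathbb S_n$ inside a cap with $\sin\theta=\rho$. Indeed, if its center is $x\neq0$, every point of the intersection makes with $x$ an angle of cosine at least $(n(1-\rho^2)+|x|^2)/(2\sqrt n|x|)\ge\sqrt{1-\rho^2}$.
- **(F3)** Under $\sigma_n$, the sum of the squares of $l$ coordinates has mean $l$ and variance $2l(n-l)/(n+2)\le2l$.

To prove Lemma 1, fix $\theta=\theta_j$ and put $t=\varepsilon/4$. Note that $\sin\theta\ge\varepsilon$. Draw $\lceil\sin^{-k}\theta\rceil\le2^{kr_j+1}$ independent uniform shapes.

Since $\cot x\ge\pi/2-x$ on $(0,\pi/2]$, we have $\sin(\phi+t)\ge e^{t^2/2}\sin\phi$ whenever $0<\phi\le\pi/2-t$. Put $F=e^{(k-1)t^2/2}$. By (F1),

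$$
\Pr(\Theta<\theta-t)\le\frac{2}{\varepsilon F},\qquad
\Pr(\Theta>\theta+t)\le e^{-F/(2k)}\quad\text{if }\theta<\pi/2.
$$

If $\theta=\pi/2$, there is one shape and $\Theta$ is symmetric about $\pi/2$.

Since $k\ge\varepsilon^{-3}$, we have $F\ge e^{k^{1/3}/64}$. Both tails are therefore $o(\varepsilon^2)$, uniformly in $k$ and $j$. Hence $\mathbb E(\Theta-\theta)^2\le\varepsilon^2$ on average over codebooks, and so for some codebook. ∎

### B.4 Proof of Lemma 2

Let $\mathsf G$ be an $m\times n$ standard Gaussian matrix. Its polar decomposition is $\mathsf G=HP$, where $H=(\mathsf G\mathsf G^\top)^{1/2}$ is independent of $P$, and $P$ has the required law. For $0<\lambda<1$ and an independent standard Gaussian vector $Z$, put

$$
y=\lambda\mathsf G\xi+\sqrt{1-\lambda^2|\xi|^2}\,Z .
$$

Let $h$ be the density of $y$, given $\mathsf G$, relative to $\gamma=N(0,I_m)$.

**Step 1: Second moment.** Take an independent copy $(\xi',Z')$ and form $y'$ with the same $\mathsf G$. Given $\xi$ and $\xi'$, the pairs $(y_i,y_i')$ are independent standard bivariate Gaussians with correlation $t=\lambda^2\langle\xi,\xi'\rangle$. If $\varphi_t$ is their density and $\varphi$ is the standard normal density, then $\int\varphi_t(x,x)/\varphi(x)\,dx=1/(1-t)$. Hence

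$$
\mathbb E\int h^2\,d\gamma=\mathbb E(1-t)^{-m}.
$$

For $0<u<1$, the event $t\ge u$ puts $\xi$ in the ball of radius $\sqrt{1-u^2}$ about $u\xi'/|\xi'|$. Its probability is at most $(1-u^2)^{p/2}$. Therefore

$$
\begin{aligned}
\mathbb E(1-t)^{-m}&\le1+m\int_0^1(1+u)^{m+1}(1-u^2)^{p/2-m-1}\,du\\
&\le1+m\sup_u e^{(m+1)u-pu^2/4}\le(m+1)e^{(m+1)^2/p}.
\end{aligned}
$$

Talagrand's inequality [22] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$. Also $\mathrm{KL}(h\gamma\|\gamma)\le\ln\int h^2d\gamma$. By Jensen's inequality,

$$
\mathbb E\,W_2^2(\mathrm{Law}(y\mid\mathsf G),\gamma)\le2\ln(m+1)+2(m+1)^2/p .
$$

**Step 2: Returning to $P$.** We have

$$
\mathbb E|\mathsf G\xi-\sqrt nP\xi|^2\le\frac{\mathbb E\|H-\sqrt nI\|_F^2}{n}\le\frac{\mathbb E\|H^2-nI\|_F^2}{n^2}=\frac{m(m+1)}n .
$$

As $\lambda\uparrow1$,

$$
\mathbb E|y-\mathsf G\xi|^2\to m\,\mathbb E(1-|\xi|^2)\le m\int_0^1u^{p/2}du\le 2m/p.
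$$

The triangle inequality for $W_2$ and the bound $p\le n$ finish the proof. ∎

### B.5 Steering into a Set

Put $p=m/\varepsilon^2=\varepsilon^2d$ and $\delta=\varepsilon^6$. By (2),

$$
m\ge\varepsilon^{-18},\qquad \frac1{m\delta^2}\le\delta,\qquad \delta d=\varepsilon^2m .
$$

**A Gaussian control problem.** A *move* is a pair $(j,w)$, where $w\in\mathbb R^m$ has all group norms equal to $\sqrt k$. The move costs $m\ln(1/\sin\theta_j)$ and outputs

$$
z=\cos\theta_j\,w+\sin\theta_j\,Z,
$$

with a fresh $Z\sim N(0,I_m)$. Moves with $\theta_j=\pi/2$ are free.

For $n$ a multiple of $m$, a strategy makes $n/m$ moves adaptively and concatenates their outputs. Let $\Phi(f,\beta)$ be the least expected value of $f$ over strategies whose total cost never exceeds $\beta\ge0$.

We use only distance functions and their squares as $f$. The set of moves is compact, so finite-horizon dynamic programming applies. Thus $\Phi(f,\beta)$ is the minimum of $\mathbb E\,\Phi(f(z,\cdot),\beta-c)$ over first moves of cost $c\le\beta$. For nonempty $A\subset\mathbb S_n$, free moves give

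$$
\Phi(\mathrm{dist}(\cdot,A)^2,\beta)\le2n. \tag{5}
$$

**A potential.** For $n\ge2p$ and a closed set $A\subset\mathbb S_n$ of positive measure, define

$$
K(A)=\min_{e\in\mathbb S_n,\ 0<\theta\le\pi/2}\left[\ln\frac1{\sigma_n(A\cap\mathrm{Cap}(e,\theta))}-p\ln\frac1{\sin\theta}\right].
$$

By (F1), the bracket is at least $(n-1-p)\ln(1/\sin\theta)$. The minimum is therefore attained and nonnegative. If $A$ lies in a ball of radius $\rho\sqrt n$, then

$$
K(A)\le\ln\frac2{\sigma_n(A)}-p\ln\frac1\rho . \tag{6}
$$

For $\rho<1$ this follows from (F2). For $\rho\ge1$, use a hemisphere that contains half the measure of $A$.

Define $\Delta_{2p}=0$ and $\Delta_n=\Delta_{n-m}+3\delta m+2pm/n$.

**Lemma 3 (Steering).** *Let $n\in[2p,d]$ be a multiple of $m$, and let $A\subset\mathbb S_n$ be closed with positive measure. If $\beta\ge K(A)+\Delta_n$, then for Haar $U\in O(n)$,*

$$
\mathbb E_U\,\Phi\big(\mathrm{dist}(\cdot,U^\top A)^2,\beta\big)\le4p+C_1\varepsilon^2n,
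$$

*where $C_1$ is a universal constant.*

*Proof.* We use induction on $n$. The case $n=2p$ is (5). Let $n\ge2p+m$. The constants $C$ below do not depend on $C_1$.

**Step 1: The densest cap.** Let $(e,\theta)$ attain $K(A)$. Put

$$
\rho=\sin\theta,\qquad \mu=\cos\theta\,e,\qquad A'=A\cap\mathrm{Cap}(e,\theta).
$$

Let $X$ be uniform on $A'$ and independent of $U$. Then $\xi=(X-\mu)/(\rho\sqrt n)$ lies in the unit ball. By (F2) and minimality, a ball of radius $\lambda\rho\sqrt n$, with $\lambda<1$, contains at most a fraction $\lambda^p$ of $A'$. So $\xi$ satisfies the hypothesis of Lemma 2.

**Step 2: The first move.** Let $P$ consist of the first $m$ rows of $U^\top$. Let $j$ be least with $\theta_j\ge\theta$. Obtain $w$ from $Pe$ by rescaling each group to norm $\sqrt k$.

The cost $c$ of the move $(j,w)$ satisfies $c\le m\ln(1/\rho)\le K(A)\le\beta$, so the move is affordable. Compare its output $z$ with

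$$
Y=PX=\cos\theta\,Pe+\sin\theta\,\sqrt nP\xi .
$$

By (F3), $\mathbb E|w-Pe|^2\le2m/k$. Also $|\theta_j-\theta|\le\pi\varepsilon/2$. Together with Lemma 2, these give

$$
\mathbb E_P\,W_2^2\big(\mathrm{Law}(z\mid P),\mathrm{Law}(Y\mid P)\big)\le C\varepsilon^2m . \tag{7}
$$

**Step 3: The potential pays for the move.** For $|y|^2<n$, let $\lambda_y=\sqrt{(n-|y|^2)/(n-m)}$, and define the section

$$
A_y=\{x'\in\mathbb S_{n-m}:\ (y,\lambda_yx')\in U^\top A'\}.
$$

Given $P$, the remaining randomness of $U$ rotates $A_y$ by a Haar matrix in $O(n-m)$.

Let $\omega$ be the law of the first $m$ coordinates under $\sigma_n$. Disintegrating $\sigma_n$ shows that, given $P$, the density of $Y$ relative to $\omega$ is

$$
h(y)=\sigma_{n-m}(A_y)/\sigma_n(A').
$$

Consider the set

$$
E=\big\{y:\ \big||y|^2-m\big|\le\delta m,\quad |y-P\mu|^2\le(1+\delta)\rho^2m\big\}.
$$

Conditioning on $X$ and using (F3) with Chebyshev's inequality gives $\Pr(Y\notin E)\le4/(m\delta^2)\le4\delta$.

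The measure $\omega$ is rotation invariant. Apply (F1) and (F2) on each sphere $|y|=\text{const}$, and use $\sin\theta_j\ge\max(\rho,\varepsilon)$. This gives

$$
\omega(E)\le\Big(\rho\sqrt{\tfrac{1+\delta}{1-\delta}}\Big)^{m-1}\le\varepsilon^{-1}e^{-c+2\delta m}.
$$

Call $y$ *good* if $y\in E$ and $h(y)\ge\delta\varepsilon e^{c-2\delta m}$. Integrating $h$ over the remaining points of $E$ gives at most $\delta$. So $Y$ is good with probability at least $1-5\delta$.

The section $A_y$ lies in a ball of radius $\rho\sqrt n/\lambda_y$. For good $y$, inequality (6) therefore gives

$$
K(A_y)\le K(A)+\ln\frac2{h(y)}+\frac p2\ln\frac n{n-|y|^2}\le K(A)-c+3\delta m+\frac{2pm}n .
$$

Here we used $\ln(2/(\delta\varepsilon))\le\delta m$ and $|y|^2\le2m\le n/2$. Thus $\beta-c\ge K(A_y)+\Delta_{n-m}$, and the induction hypothesis applies to $A_y$.

**Step 4: Combining the bounds.** For fixed $P$, put

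$$
\psi(z)=\mathbb E\big[\Phi\big(\mathrm{dist}((z,\cdot),U^\top A)^2,\beta-c\big)\,\big|\,P\big].
$$

For good $y$ and all $z,z'$,

$$
\mathrm{dist}((z,z'),U^\top A)^2\le|z-y|^2+\Big(\mathrm{dist}(z',A_y)+\frac{\delta m}{\sqrt{n-m}}\Big)^2 .
$$

Use an optimal strategy for $A_y$, and bound the cross term by Cauchy–Schwarz and (5). By induction,

$$
\psi(z)\le|z-y|^2+4p+C_1\varepsilon^2(n-m)+4\delta m .
$$

For every other $y\in PA'$, free moves give $\psi(z)\le|z-y|^2+2d$.

Integrate these bounds against an optimal coupling of $z$ and $Y$, and average over $P$. By (7), the quantity in the lemma is at most

$$
C\varepsilon^2m+4p+C_1\varepsilon^2(n-m)+4\delta m+10\delta d .
$$

Since $\delta d=\varepsilon^2m$, the induction closes for $C_1\ge C+14$. ∎

### B.6 Proof of Theorem 3

**Step 1: A large sublevel set.** Write $D=D_L(R)$. Choose a codebook for which $F=\min_cL(Uc)$ has mean at most $D+\varepsilon$. The oscillation of $L$ on $\mathbb B$ is at most $2$, so $F\ge\mathbb EF-2$. Markov's inequality gives $\Pr(F\le D+2\varepsilon)\ge\varepsilon/3$.

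By a union bound, there is a codeword, of norm $\tau\le1$, such that

$$
A=\{x\in\mathbb S_d:\ L(\tau x/\sqrt d)\le D+2\varepsilon\}
$$

has measure at least $\varepsilon2^{-Rd}/3$. If $\tau=0$, the zero latent vector proves the theorem, so assume $\tau>0$.

By (6), $K(A)\le Rd\ln2+\ln(6/\varepsilon)$. Also $\Delta_d\le3\delta d+4\varepsilon^2d\ln(1/\varepsilon)$. For small $\varepsilon$, Lemma 3 thus applies with $\beta=(R+\varepsilon)d\ln2$. Put $f_U=\mathrm{dist}(\cdot,U^\top A)$. By Cauchy–Schwarz,

$$
\mathbb E_U\,\Phi(f_U,\beta)\le C\varepsilon\sqrt d . \tag{8}
$$

**Step 2: Fixing the allocation in advance.** Let $\Phi_{\mathbf j}(f)$ be the control value when the indices are prescribed to be $\mathbf j$. We claim that for a $1$-Lipschitz $f$, any budget $\beta'\ge0$ and $l\le S$ moves,

$$
\min_{\mathbf j\text{ of cost}\le\beta'}\Phi_{\mathbf j}(f)\le\Phi(f,\beta')+l\sqrt{2S\ln(1/\varepsilon)} . \tag{9}
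$$

The case $l=0$ is trivial. Otherwise, take an optimal first move, with output $z$. There are at most $\varepsilon^{-S}$ affordable continuations $\mathbf j'$. For each of them, $\Phi_{\mathbf j'}(f(z,\cdot))$ is a $1$-Lipschitz function of the Gaussian vector $Z$, and hence sub-Gaussian with variance proxy $1$. The maximal inequality for sub-Gaussian variables gives

$$
\min_{\mathbf j'}\mathbb E\,\Phi_{\mathbf j'}(f(z,\cdot))\le\mathbb E\min_{\mathbf j'}\Phi_{\mathbf j'}(f(z,\cdot))+\sqrt{2S\ln(1/\varepsilon)} .
$$

Induction on $l$ proves (9).

For $l=S$, the error in (9) is at most $\varepsilon\sqrt d$ by (2). The allocations of cost at most $\beta$ are exactly the admissible ones. Therefore (8) gives

$$
\mathbb E_U\min_{\mathbf j\text{ admissible}}\Phi_{\mathbf j}(f_U)\le C\varepsilon\sqrt d . \tag{10}
$$

**Step 3: Using the actual quantizers.** Fix $U$, an allocation and a Gaussian strategy for it. We turn the strategy into a sequential scheme.

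When the strategy plays $(j,w)$, quantize the latent vector $\tau w/\sqrt d$ by $Q^{(j)}$. Its group norms are $\tau\sqrt{k/d}$, which is allowed. By (3), the output is $q=\tau x/\sqrt d$, where

$$
x_g=\cos\Theta_g\,w_g+\sin\Theta_g\,\sqrt k\,u_g .
$$

Given the past, the $u_g$ are independent and uniform on the unit spheres of $w_g^\perp$. The scheme reads $u_g$ from the output, or draws it afresh if $\sin\Theta_g=0$.

Using the seed, draw independent variables $\chi_g$ and $\zeta_g$, where $\chi_g$ has the chi law with $k-1$ degrees of freedom and $\zeta_g\sim N(0,1)$. Then

$$
Z_g=\chi_gu_g+\zeta_gw_g/\sqrt k
$$

is standard Gaussian given the past. Report $z=\cos\theta_j\,w+\sin\theta_j\,Z$ to the strategy, which thus sees exactly the Gaussian control problem. Moreover,

$$
|x_g-z_g|\le\sqrt k\,|\Theta_g-\theta_j|+|\sqrt ku_g-Z_g|,\qquad \mathbb E|\sqrt ku_g-Z_g|^2\le3 .
$$

Summing over the groups of all stages gives $\mathbb E|x-z|^2\le2\varepsilon^2d+6d/k\le8\varepsilon^2d$. Finally, the Lipschitz property gives

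$$
L(Uq)\le D+2\varepsilon+\frac{f_U(z)+|x-z|}{\sqrt d}.
$$

Together with (10), this proves the theorem. ∎

### B.7 Proof of Theorem 4

Condition on $U$. By Theorem 2, the expected loss of the best run is at most $\min_{\mathbf j}V(L_U;\mathbf j)+2\varepsilon$. Rounding the norms moves the output by at most $\varepsilon$ and keeps it in $\mathbb B$. Theorem 3 now gives the upper bound. There are at most $\varepsilon^{-S}$ runs, each with $\varepsilon^{-2S}$ steps.

Draw all dithers in advance, indexed by allocation, step and group, independently of $U$. The output is then specified by:

- its shapes, using at most $R+\varepsilon+\Gamma$ bits per weight;
- its rounded norms, using $\log_2(1+1/\varepsilon)/k$ bits per weight;
- its allocation and step number, using at most $3S\log_2(1/\varepsilon)/d$ bits per weight.

By (2), the last two items total at most $\varepsilon$. Given the dithers, $\hat q$ therefore belongs to a codebook in $\mathbb B$ of rate at most $R+\Gamma+2\varepsilon$ that does not depend on $U$. The lower bound follows from the definition of $D_L$. ∎

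### B.8 Proof of Proposition 1

By concentration on the sphere and a union bound, with probability $1-o(1)$ every $k\times k$ diagonal block of $U^\top\Pi U$ is within $o(1)$ of $\alpha I$.

Given $U$ and the latent vector $w$, the groups of $q$ are independent. Their joint mean is $\bar aw$, and their total variance is $(1-\bar a^2)|w|^2$. On the event above,

$$
4\,\mathbb E[L(Uq)\mid U,w]\ge\big(|x_0|-|\bar a||w|\big)_+^2+(\alpha-o(1))(1-\bar a^2)|w|^2 .
$$

Minimizing over $|w|$ proves the first bound.

For the second, let $\theta=\arcsin 2^{-R/\alpha}$, and draw $\lfloor2^{Rd}\rfloor$ independent codewords uniformly from the sphere of radius $\cos\theta$. Their projections under $\Pi U$ have independent uniform directions in dimension $\alpha d$. By (F1), with probability $1-o(1)$ the direction closest to $x_0$ makes an angle of at most $\theta+o(1)$ with it.

The length of that projection is independent of the directions, and equals $\sqrt\alpha\cos\theta+o(1)$ in probability. Its squared distance to $x_0$ is therefore at most $\alpha\sin^2\theta+o(1)$ with probability $1-o(1)$. Since $L$ is bounded on $\mathbb B$, the same bound holds in expectation, and hence for some fixed codebook. ∎
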